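\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\parties}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How to Blunt a Strategic Campaign: Randomized Thresholds in the Second-Chance Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An electoral threshold keeps small parties out of a parliament, but it also lets a few bribed voters move many seats. In the second-chance mode, where each ranked vote counts for its best admitted party, one vote can move almost all of them. We ask whether this is unavoidable. We consider single-district elections with $n$ complete rankings, and rules that admit every party with at least $\tau$ top choices and may admit further parties at random. We show that some such rule never admits more than $\lceil n/\tau\rceil$ parties and guarantees that changing $K$ votes changes the expected support of each party by at most $6K$, for every threshold and every number of parties. No constant factor is possible for deterministic rules, for rules that decide on admission from top choices alone, or for arbitrarily large coalitions of parties. If every admitted party must end up with support at least $\theta$, where $\theta\le\tau\le n/2$, the best factor lies between $\mu=\tau/(\tau-\theta+1)$ and $O(\mu\log(n/\tau))$. These upper bounds are existence results, derived from a dimension-free selection theorem. If $\theta<\tau$ and the minimum support is required only in expectation, conditioned on admission, we attain the optimal order $\mu$ by a rule that runs in expected polynomial time for fixed $n/\theta$.
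\end{abstract}

\section{Introduction}

Many parliaments are elected proportionally, subject to an \emph{electoral threshold}. A threshold makes two promises: A party with enough votes takes part in the apportionment, and the parliament does not break up into many small parties. It also discards the votes for all excluded parties. The \emph{second-chance mode} \cite{LRS,source} avoids this loss. Voters rank the parties, and each vote counts for the voter's favorite among the parties that have passed the threshold.

Thresholds have another side effect, which Bredereck et al.~\cite{source} exhibit in their study of \emph{strategic campaigns}, i.e., of bribing a limited number of voters. Varying the threshold on real election data, without vote transfers, they find spikes at which $0.25\%$ of the votes buy up to $12.5\%$ of the seats. As a defense they propose the second-chance mode, in which they prove campaigning to be NP-hard. This makes an optimal campaign hard to find, but does not limit what it achieves. A party that is lifted over the threshold may inherit almost all transferred votes (see Example~\ref{ex:spike}).

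In this work, we ask whether the spikes themselves can be removed. \emph{Can a rule keep both promises of a threshold, count every vote for its best admitted party, and still ensure that $K$ bribed votes are worth only $O(K)$ votes to any party?} We call the worst-case worth of one bribed vote the \emph{leverage} of the rule. The obvious idea, drawing the threshold at random, leaves a leverage of order at least $n/\tau$ for $n$ voters, threshold $\tau$, and sufficiently many parties. Nevertheless, in expectation the answer is yes.

\paragraph{Related Work}
Lau{\ss}mann et al.~\cite{LRS} and Bredereck et al.~\cite{source} study the complexity of bribery in apportionment elections, and Barr et al.~\cite{BHAK} do so for coalitions of parties. The model closest to ours is that of Delemazure et al.~\cite{DFLLP}, who compare rules that select parties from ranked ballots so that each selected party has at least $\tau$ supporters. We adopt their view of a threshold as a party selection rule and their axiom that direct winners be included.

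The effect of small changes on multiwinner rules was studied by Bredereck et al.~\cite{robust}. Kehne et al.~\cite{KSS} design proportional randomized approval rules whose distribution over committees changes little with one vote, and Goldberg et al.~\cite{GFS} smooth the selection probabilities in score-based lotteries. Guarantees of this kind do not answer our question. With many parties, some admission probability has to rise from $1/4$ to $1$ within $\tau$ changed votes, and up to $n$ transferred votes can depend on that admission. Stability of the distribution alone thus certifies no leverage below the order $n/\tau$. Kehne et al.\ also show that stable rules yield dynamic rules that make few changes over time. Our main tool goes in the opposite direction, for expectations.

That tool is a Lipschitz selection theorem; see Fefferman and Shvartsman~\cite{FS} for general criteria, whose constants depend on the dimension. Its proof combines two known ideas. One is to define a potential as an infimum over chains, as Rockafellar~\cite{Roc} does for cyclically monotone maps. The other is to average a gradient, as in the Steiner point and its variants~\cite{PY}, which Sellke~\cite{Sel} applies to work functions. We also borrow the partition into phases from the analysis of paging~\cite{ST}. Zero-sum games were used to construct lotteries over committees by Cheng et al.~\cite{CJMW}, with a different game and a different goal.

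\paragraph{Our Contribution}
All our results concern a single district and complete rankings, and all our rules admit every party with at least $\tau$ top choices. We formalize the promise against fragmentation in three ways.

First, we cap the number of admitted parties by $k$ and determine the optimal leverage up to a factor of six, for every feasible $k$ below the number of parties (Theorem~\ref{thm:cap}). For $k=\lceil n/\tau\rceil$, leverage $6$ is achievable. This needs both randomization and the lower positions of the rankings (Propositions~\ref{prop:det} and~\ref{prop:top}).

Second, we require that every admitted party has at least $\theta\le\tau$ supporters. For $\tau\le n/2$, we determine the optimal leverage up to a factor of $O(\log(n/\tau))$ (Theorem~\ref{thm:floor}). For $\theta=\lceil\tau/2\rceil$, say, it is $O(\log(n/\tau))$, an exponential improvement over a random threshold.

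These two theorems give no efficient algorithms. Third, therefore, we require a support of $\theta<\tau$ only in expectation, conditioned on admission. Here we give an explicit rule that runs in expected polynomial time for fixed $n/\theta$ and whose leverage, for $\tau\le n/2$, is optimal up to a factor of eight (Theorem~\ref{thm:alg}).

Finally, under the cap $\lceil n/\tau\rceil$, one rule achieves the factor $O(\sqrt r)$ for all coalitions of $r$ parties, and no constant bound holds for all coalitions (Section~\ref{sec:coalitions}).

\section{Preliminaries}

We write $[t]$ for $\{1,\dots,t\}$. For a vector $x$ indexed by parties and a set $A$ of parties, let $x(A)=\sum_{P\in A}x(P)$.

\subsection{Admission Rules}

Fix a set $\parties=\{P_1,\dots,P_m\}$ of $m\ge2$ parties, a number $n$ of voters, and a threshold $\tau\in[n]$. An \emph{election} $E$ is given by a list of $n$ strict, complete rankings of $\parties$. Let $p_E(P)$ be the number of votes with top choice $P$. The parties in $D(E)=\{P \mid p_E(P)\ge\tau\}$ are the \emph{direct winners}.

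If a nonempty set $A\subseteq\parties$ is admitted, each voter \emph{supports} their most preferred party in $A$. The \emph{support allocation} $\sigma_E(A)$ is the vector whose entry $\sigma_E(A,P)$ counts the supporters of $P\in\parties$. Its entries sum to $n$. If $P\in A'\subseteq A$, then every supporter of $P$ under $A$ also supports $P$ under $A'$.

\begin{definition}[admission rule]
An \emph{admission rule} maps each election $E$ to a lottery over nonempty sets $A$ with $D(E)\subseteq A\subseteq\parties$. We write $s_E=\mathbb{E}[\sigma_E(A)]$. For integers $k\ge1$ and $\theta\in[\tau]$, the rule has
\begin{itemize}
\item \emph{cap $k$} if always $|A|\le k$;
\item \emph{floor $\theta$} if always $\sigma_E(A,P)\ge\theta$ for all $P\in A$; and
\item \emph{expected floor $\theta$} if $s_E(P)\ge\theta\cdot\Pr[P\in A]$ for all $E$ and $P$.
\end{itemize}
\end{definition}

Floor $\theta$ implies expected floor $\theta$ and cap $\lfloor n/\theta\rfloor$. The original second-chance mode admits exactly $D(E)$, provided that this set is nonempty.

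\subsection{Strategic Campaigns and Leverage}

Two elections are \emph{neighbors} if they differ in at most one vote.

\begin{definition}[leverage]
The \emph{leverage} of an admission rule is the maximum of $|s_E(P)-s_{E'}(P)|$ over all neighbors $E,E'$ and all parties $P$.
\end{definition}

Under leverage $L$, a constructive or destructive campaign with budget $K$ changes the expected support of any party by at most $LK$. The campaign manager may know the rule and all votes, but acts before the lottery is drawn. If $\kappa$ seats are apportioned by the largest-remainder method, each party is within one seat of $\kappa\,\sigma_E(A,P)/n$, so its expected number of seats changes by at most $LK\kappa/n+2$.

\begin{example}[a spike in the second-chance mode]\label{ex:spike}
Let $n=10000$, $\tau=500$, and $m=21$. Party $P_1$ has $500$ top choices and $P_2$ has $499$. The other $9001$ voters are spread evenly over the remaining $19$ parties and rank $P_2$ second. Only $P_1$ is a direct winner, so $P_2$ has support $0$. If one of the $9001$ voters is bribed to rank $P_2$ first, its support becomes $9500$.
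\end{example}

For vectors $x,y$ with the same sum of entries, let $\delta(x,y)=\frac12\|x-y\|_1$. Then
\begin{equation}\label{eq:dual}
|\ip{g}{x-y}|\le\delta(x,y)\qquad\text{for all } g\in[0,1]^{\parties}.
\end{equation}
For two support allocations, $\delta$ is at most the number of voters who support different parties in them. In particular, $\delta(\sigma_E(A),\sigma_{E'}(A))\le1$ for neighbors $E,E'$.

\section{Deterministic and Top-Choice Admission}

We begin by ruling out two natural classes of rules. The first contains, for example, every deterministic rule that eliminates small parties one at a time.

\begin{proposition}\label{prop:det}
If $m>k$, every deterministic admission rule with cap $k$ has leverage at least $\lfloor n/(k+1)\rfloor$.
\end{proposition}
\begin{proof}
Give each of $k+1$ parties at least $\lfloor n/(k+1)\rfloor$ top choices. One of them, say $P$, is not admitted. Move $P$ to the top of the votes, one vote at a time. Eventually $P$ is a direct winner. In the step in which it is first admitted, its support rises from $0$ to at least $\lfloor n/(k+1)\rfloor$.
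\end{proof}

The second class contains every rule that compares the numbers of top choices with a random threshold.

\begin{proposition}\label{prop:top}
If $m,n\ge4k$, every admission rule with cap $k$ whose lottery depends only on the voters' top choices has leverage at least $n/(4\tau)$.
\end{proposition}
\begin{proof}
Spread the top choices over $4k$ parties so that each has at most $\lceil n/(4k)\rceil$. By the cap, one of them, say $P$, is admitted with probability at most $1/4$. Put $P$ second in every vote in which it is not first. This does not affect the lottery, so the expected support of $P$ is at most $n/4$. Now make $P$ a direct winner by moving it to the top of at most $\tau$ votes. A voter then fails to support $P$ only if their top choice is another admitted party. There are at most $(k-1)\lceil n/(4k)\rceil\le n/2$ such voters. Thus $P$ gains at least $n/4$.
\end{proof}

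\section{Randomized Admission}

We now turn to general rules, starting with the tool behind our two existence results.

\subsection{From Schedules to Lotteries}

Suppose that for each election $E$ we are given a nonempty family $\calA(E)$ of \emph{allowed} sets, each of them nonempty and containing $D(E)$. A \emph{walk} of length $T$ is a sequence $E_0,\dots,E_T$ of elections in which consecutive elections are neighbors. A \emph{schedule} for it is a sequence of sets $A_t\in\calA(E_t)$, and its \emph{cost} is
\[
\sum_{t=1}^T\delta\bigl(\sigma_{E_{t-1}}(A_{t-1}),\sigma_{E_t}(A_t)\bigr).
\]
A schedule may depend on the whole walk, including its future, whereas an admission rule sees a single election. Still, cheap schedules are all we need.

\begin{theorem}\label{thm:selection}
Suppose there are $B,C\ge0$ such that, for every $T$, every walk of length $T$ has a schedule of cost at most $CT+B$. Then, among the admission rules that use only allowed sets,
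\begin{enumerate}[label=(\roman*)]
\item there is one with leverage at most $2C$, and
\item there is one with $\|s_E-s_{E'}\|_2\le2\pi C$ for all neighbors $E,E'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Sigma_E$ be the convex hull of $\{\sigma_E(A)\mid A\in\calA(E)\}$. Every point of $\Sigma_E$ is the expected support allocation of a lottery over $\calA(E)$, so it suffices to choose suitable points $s_E\in\Sigma_E$. Let $h_E(u)=\max_{x\in\Sigma_E}\ip{u}{x}$ and $G=[0,1]^{\parties}$. For $g\in G$, define
\[
V_E(g)=\inf\Bigl\{CT+\sum_{t=0}^T h_{E_t}(g_{t+1}-g_t)\Bigr\},
\]
where the infimum is over all $T\ge0$, all walks $E_0,\dots,E_T$ with $E_T=E$, and all $g_0,\dots,g_{T+1}\in G$ with $g_{T+1}=g$.

We first check that $V_E(g)$ is finite. Given a walk, take a schedule of cost at most $CT+B$ and put $x_t=\sigma_{E_t}(A_t)$. Summation by parts and~\eqref{eq:dual} give
\begin{align*}
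\sum_{t=0}^T h_{E_t}(g_{t+1}-g_t)&\ge\sum_{t=0}^T\ip{g_{t+1}-g_t}{x_t}\\
&=\ip{g_{T+1}}{x_T}-\ip{g_0}{x_0}-\sum_{t=1}^T\ip{g_t}{x_t-x_{t-1}}\\
&\ge-n-CT-B.
\end{align*}
Hence $V_E(g)\ge-n-B$. Choosing $T=0$ and $g_0=g$ shows that $V_E(g)\le0$.

Next, for all neighbors $E,E'$ and all $g,g'\in G$, we have
\begin{align}
|V_E(g)-V_{E'}(g)|&\le C,\label{eq:VE}\\
V_E(g')-V_E(g)&\le h_E(g'-g).\label{eq:Vg}
\end{align}
For~\eqref{eq:VE}, append $E_{T+1}=E'$ and $g_{T+2}=g$ to a sequence for $V_E(g)$. This adds exactly $C$ to its value, and the roles of $E$ and $E'$ can be swapped. For~\eqref{eq:Vg}, replace $g_{T+1}=g$ by $g'$ and use that $h_E$ is subadditive.

By~\eqref{eq:Vg}, the function $V_E$ is Lipschitz, so by Rademacher's theorem it is differentiable almost everywhere. At an interior point of differentiability, \eqref{eq:Vg} yields $\ip{\nabla V_E(g)}{u}\le h_E(u)$ for all vectors $u$. As $\Sigma_E$ is compact and convex, this means that $\nabla V_E(g)\in\Sigma_E$. So every average of these gradients lies in $\Sigma_E$ as well.

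For (i), let $s_E=\int_G\nabla V_E(g)\,dg$. Write $g=(g_P,g_{-P})$ and integrate over $g_P$ first:
\[
s_E(P)=\int\bigl(V_E(1,g_{-P})-V_E(0,g_{-P})\bigr)\,dg_{-P}.
\]
By~\eqref{eq:VE}, this changes by at most $2C$ when $E$ is replaced by a neighbor.

For (ii), let $s_E=\int_G\nabla V_E(g)\rho(g)\,dg$ with the probability density $\rho(g)=\prod_P2\sin^2(\pi g_P)$, which vanishes on the boundary of $G$. Under $\rho$, the variables $\xi_P=\partial_P\rho/\rho=2\pi\cot(\pi g_P)$ are independent with mean $0$ and variance $4\pi^2$. For a unit vector $a$, integration by parts, \eqref{eq:VE}, and the Cauchy--Schwarz inequality give
\[
\ip{a}{s_E-s_{E'}}=-\mathbb{E}_\rho\bigl[(V_E-V_{E'})\ip{a}{\xi}\bigr]\le C\sqrt{\mathbb{E}_\rho[\ip{a}{\xi}^2]}=2\pi C.\qedhere
\]
\end{proof}

The proof applies verbatim to any graph whose vertices carry nonempty finite sets of nonnegative vectors with a common sum. In our applications, we bound the cost of step $t$ by first changing the vote, which costs at most $1$, and then replacing $A_{t-1}$ by $A_t$ in the election $E_t$. We call the latter part the \emph{switching cost}.

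\subsection{Limiting the Number of Parties}

If $m>k$, cap $k$ is feasible exactly if there cannot be $k+1$ direct winners, i.e., if $(k+1)\tau>n$. Our schedule admits the next $k$ direct winners in advance. If it has to switch soon, these parties are the top choices of almost all voters, so that few voters are affected.

\begin{theorem}\label{thm:cap}
Let $(k+1)\tau>n$ and $\lambda=\max\bigl\{1,\frac{\tau}{(k+1)\tau-n}\bigr\}$. There is an admission rule with cap $k$ and leverage at most $2+4\lambda$. In particular, there is one with cap $\lceil n/\tau\rceil$ and leverage at most $6$. If $m>k$, every admission rule with cap $k$ has leverage at least $\lambda$.
\end{theorem}
\begin{proof}
Put $\Delta=(k+1)\tau-n$, and allow all nonempty supersets of $D(E)$ with at most $k$ parties. Consider a walk $E_0,\dots,E_T$.

\smallskip\noindent\emph{Construction.}
Let $t_1=0$. Given $t_j$, let $t_{j+1}$ be the first time such that
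\[
W_j=D(E_{t_j})\cup D(E_{t_j+1})\cup\dots\cup D(E_{t_{j+1}})
\]
has more than $k$ elements. Note that $t_{j+1}>t_j$. Let $t_r$ be the last time defined in this way. For $j<r$, put $\ell_j=t_{j+1}-t_j$ and choose a $k$-element set $A^j\subseteq W_j$ that contains all direct winners of the times $t_j,\dots,t_{j+1}-1$. The schedule uses $A^j$ at these times. From time $t_r$ on, it uses one nonempty set of at most $k$ parties containing all remaining direct winners.

\smallskip\noindent\emph{Cost.}
We claim that for $j<r$, $t_j\le t\le t_{j+1}$, and $U\subseteq W_j$,
\begin{equation}\label{eq:deficit}
p_{E_t}(U)\ge|U|\tau-\ell_j.
\end{equation}
Indeed, let $P\in U$ have a deficit $d_P=\tau-p_{E_t}(P)>0$. It is a direct winner at some other time in $[t_j,t_{j+1}]$. If that time is later than $t$, charge $P$ to $d_P$ steps between $t$ and $t_{j+1}$ in which it gains a top choice. Otherwise, charge it to $d_P$ steps between $t_j$ and $t$ in which it loses one. In each step, at most one party gains and at most one party loses a top choice, so no step is charged twice. Hence the deficits sum to at most $\ell_j$, which proves~\eqref{eq:deficit}.

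For $|U|=k+1$, inequality~\eqref{eq:deficit} gives $\ell_j\ge\Delta$. For $U=A^j$, it shows that at each time in $[t_j,t_{j+1}]$, the number of voters whose top choice lies outside $A^j$ is at most
\[
n-k\tau+\ell_j=\tau-\Delta+\ell_j\le\lambda\ell_j.
\]
The last inequality is clear if $\Delta\ge\tau$, and follows from $\ell_j\ge\Delta$ otherwise.

A voter whose top choice lies in $A^j\cap A^{j+1}$ is not affected by the switch at time $t_{j+1}$. For $j+1<r$, the switching cost is therefore at most $\lambda(\ell_j+\ell_{j+1})$. The last switch costs at most $n$. Since $\sum_j\ell_j\le T$, the schedule costs at most $(1+2\lambda)T+n$, and Theorem~\ref{thm:selection}(i) gives the upper bound. For $k=\lceil n/\tau\rceil$, we have $\Delta\ge\tau$ and thus $\lambda=1$.

\smallskip\noindent\emph{Lower bound.}
The support of $P_1$ is $n$ if all voters rank it first and $0$ if all voters rank $P_2$ first, so the leverage is at least $1$. If $\Delta<\tau$, give $\tau$ top choices to each of $P_1,\dots,P_k$ and the remaining $\tau-\Delta$ to $P_{k+1}$. The cap excludes $P_{k+1}$. Moving $\Delta$ votes from $P_1$ to $P_{k+1}$ raises its support from $0$ to at least $\tau$.
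\end{proof}

\subsection{Requiring a Minimum Support}

A cap does not prevent the admission of a tiny party, and it is void if few parties run. A floor does prevent this, but it also forbids admitting a future direct winner while it is still weak. We therefore look ahead on several time scales.

\begin{theorem}\label{thm:floor}
Let $\theta\in[\tau]$ and $\mu=\frac{\tau}{\tau-\theta+1}$. There is an admission rule with floor $\theta$ and leverage at most $\mu\,(4\log_2(n/\tau)+12)$. If $\tau\le n/2$, every admission rule with floor $\theta$, or even with expected floor $\theta$, has leverage at least $\mu$.
\end{theorem}
\begin{proof}
Put $\Delta=\tau-\theta+1$, so $1\le\mu=\tau/\Delta\le n$. Allow all nonempty supersets of $D(E)$ in which every party has support at least $\theta$. Let $b$ be the smallest power of two with $b\ge n/\mu$, so $b<2\Delta n/\tau$. Given a walk of length $T$, repeat its last election until the number $T'$ of elections is a multiple of $b$. Then $T'\le T+b$, and it suffices to schedule the longer walk.

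\smallskip\noindent\emph{Construction.}
Cut the times into \emph{blocks} of $b$ consecutive times. By an \emph{interval} we mean a block, a half of a block, a half of such a half, and so on, down to single times. Let $D(I)=\bigcup_{t\in I}D(E_t)$. We define sets $X(I)$ of parties from the top down. For a block, let $X(I)=D(I)$. Call $P\in X(I)$ \emph{safe in $I$} if $\sigma_{E_t}(X(I),P)\ge\theta$ for all $t\in I$. For each half $J$ of $I$, let
\[
X(J)=D(J)\cup\{P\in X(I)\mid P\text{ is safe in }I\}.
\]
Since $D(J)\subseteq D(I)\subseteq X(I)$, we have $X(J)\subseteq X(I)$. Removing parties does not lower the support of the remaining ones, so induction gives two facts:
\begin{enumerate}[label=(\alph*)]
\item A party that is safe in $I$ belongs to $X(J)$ and is safe in $J$, for every interval $J\subseteq I$.
\item A party of $X(I)$ that is not safe in $I$ belongs to $D(I)$.
\end{enumerate}
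Let $A_t=X(\{t\})$ if this set is nonempty, and $A_t=\{P_1\}$ otherwise. In the first case, $A_t$ is allowed by (b), since direct winners have support at least $\tau\ge\theta$. In the second case, there is no direct winner and $P_1$ has support $n$.

\smallskip\noindent\emph{Cost.}
Consider a step from $t-1$ to $t$ within a block, and let $I$ be the smallest interval containing both times. If $X(I)=\emptyset$, then $A_{t-1}=A_t$. Otherwise, by (a), a voter whose favorite in $X(I)$ is safe in $I$ supports this party under both $A_{t-1}$ and $A_t$. Thus the switching cost is at most the total support that the unsafe parties have in $\sigma_{E_t}(X(I))$.

For $P\in X(I)$, let $w_P$ be the difference between the largest and the smallest value of $\sigma_{E_{t'}}(X(I),P)$ over $t'\in I$. One step changes this support allocation by at most $2$ in the $1$-norm, so $\sum_Pw_P\le2|I|$. For an unsafe party, the smallest value is at most $\theta-1$ and, by (b), the largest is at least $\tau$. Hence $w_P\ge\Delta$ and
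\[
\sigma_{E_t}(X(I),P)\le\theta-1+w_P\le\Bigl(\frac{\theta-1}{\Delta}+1\Bigr)w_P=\mu w_P.
\]
So the switching cost is at most $2\mu|I|$. It is zero if $|I|\le\Delta$, because then $w_P\le|I|-1<\Delta$ and no party is unsafe.

Each interval plays the role of $I$ for at most one step, so all intervals of one size contribute at most $2\mu T'$. The relevant sizes are powers of two strictly between $\Delta$ and $2\Delta n/\tau$, and there are at most $\log_2(n/\tau)+2$ of them. The switches between blocks cost at most $nT'/b\le\mu T'$, and the changed votes cost at most $T'\le\mu T'$. In total, the cost is at most $CT'\le CT+Cb$ for $C=\mu\,(2\log_2(n/\tau)+6)$. Now apply Theorem~\ref{thm:selection}(i).

\smallskip\noindent\emph{Lower bound.}
Give $\theta-1$ top choices to $P_1$ and all others to $P_2$. As $\tau\le n/2$, party $P_2$ is a direct winner, so the support of $P_1$ is always below $\theta$. By the expected floor, $P_1$ is never admitted. Moving $\Delta$ votes from $P_2$ to $P_1$ raises its support from $0$ to at least $\tau$.
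\end{proof}

For $\theta=\tau$ the lower bound equals $\tau$. A small leverage thus requires a gap between the number of votes that guarantees admission and the support that is necessary for it.

\subsection{An Explicit Rule}

The functions $V_E$ refer to all walks, and we do not know how to evaluate them efficiently. For an expected floor, we can replace them by the value of a game that depends on $E$ alone.

Let $\theta\in[\tau-1]$ and $\beta=\theta/(\tau-\theta)$. Give each party the \emph{price} $c_E(P)=\beta\max\{0,\tau-p_E(P)\}$. Put $\sigma_E(\emptyset)=p_E$; this is the expected support allocation if only the top choice of a uniformly random voter is admitted. For $g\in[0,1]^{\parties}$, two players simultaneously choose sets $S,R\subseteq\parties$. The first maximizes and the second minimizes
\[
u(S,R)=\ip{g}{\sigma_E(S\cup R)}-c_E(S)+c_E(R).
\]
Let $U_E(g)$ be the value of this zero-sum game in mixed strategies.

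Intuitively, two sponsors with opposite tastes pay to bring parties into the parliament. A direct winner is free for both. Either of them can enforce its admission, so making that admission compulsory does not change the value. To make this precise, let
\[
\calS=\{S\subseteq\parties\mid D(E)\subseteq S,\ c_E(S)\le n\}
\quad\text{and}\quad
N=\min\{2^m,(m+1)^{\lfloor n/\theta\rfloor}\}.
\]

\begin{lemma}\label{lem:game}
Each set in $\calS$ has at most $n/\theta$ elements, so $|\calS|\le N$. Every equilibrium of the game restricted to $\calS\times\calS$ is an equilibrium of the full game.
\end{lemma}
\begin{proof}
For $S\in\calS$, we have $\tau|S|\le p_E(S)+c_E(S)/\beta\le n(1+1/\beta)=n\tau/\theta$.

Let $(x,y)$ be an equilibrium of the restricted game with value $v$, and write $D=D(E)\in\calS$. Consider any $R\subseteq\parties$. If $c_E(R)\le n$, then $R\cup D\in\calS$ and $u(x,R)=u(x,R\cup D)\ge v$, because all sets played by $x$ contain $D$ and $c_E(D)=0$. If $c_E(R)>n$, then $u(S,R)>n-c_E(S)\ge u(S,D)$ for all $S$, so again $u(x,R)\ge v$. Symmetrically, $u(S,y)\le v$ for all $S\subseteq\parties$.
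\end{proof}

Algorithm~\ref{alg} draws $g$ at random and plays the game. We call an optimal mixed strategy \emph{basic} if it comes from a vertex of the player's usual linear program. For the first player, this program maximizes $v$ subject to $\sum_Sx_S=1$, $x\ge0$, and $u(x,R)\ge v$ for all $R\in\calS$.

\begin{algorithm}[h]
\caption{admission with expected floor $\theta$}\label{alg}
\textbf{Input}: $E$, $\tau$, $\theta$
\begin{algorithmic}[1]
\STATE $H\gets 3n\cdot2^{10N}$
\STATE draw $g$ uniformly from $\{1/H,2/H,\dots,1\}^{\parties}$
\STATE compute basic optimal strategies $x,y$ of the game restricted to $\calS\times\calS$
\STATE draw $S$ from $x$ and $R$ from $y$, independently
\IF{$S\cup R\neq\emptyset$}
\RETURN $S\cup R$
\ENDIF
\RETURN the set containing only the top choice of a uniformly random voter
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For $\theta\in[\tau-1]$, Algorithm~\ref{alg} is an admission rule with expected floor $\theta$, cap $\lfloor2n/\theta\rfloor$, and leverage at most $4\tau/(\tau-\theta)\le8\mu$. Its expected running time is polynomial in $n$, $m$, and $N$. In particular, it is polynomial for fixed $n/\theta$.
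\end{theorem}
\begin{proof}
The output contains $D(E)$, and the cap follows from Lemma~\ref{lem:game}. The algorithm enumerates at most $N$ sets, solves two linear programs whose encoding length is polynomial in $n$, $m$, and $N$, and samples from rational distributions. This gives the running time.

\smallskip\noindent\emph{Expected floor.}
Fix $g$ and a party $P$. If $p_E(P)\ge\theta$, then $P$ has support at least $\theta$ whenever it is admitted. Otherwise, $c_E(P)\ge\beta(\tau-\theta)=\theta$. By Lemma~\ref{lem:game}, the first player cannot profit from deleting $P$ from all sets played by $x$. In expectation, this deviation saves $c_E(P)\Pr[P\in S]$. It changes $S\cup R$ only if $P\in S\setminus R$, and then it lowers the inner product by at most $\sigma_E(S\cup R,P)$. (This includes the case $S\cup R=\{P\}$, where that support is $n$.) Hence
\[
\mathbb{E}\bigl[\sigma_E(S\cup R,P)\cdot\mathbf{1}_{P\in S\setminus R}\bigr]\ge\theta\Pr[P\in S].
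\]
Adding the same inequality for the second player, we obtain
\[
\mathbb{E}\bigl[\sigma_E(S\cup R,P)\cdot\mathbf{1}_{P\in S\cup R}\bigr]\ge\theta\Pr[P\in S\cup R].
\]
If $P$ is admitted in the last line of the algorithm, its support is $n\ge\theta$. Averaging over $g$ proves the expected floor.

\smallskip\noindent\emph{Support as a derivative.}
Fix $E$, $P$, and $g_{-P}$, and let $z=g_P$ range over $[0,1]$. The restricted game has the matrix $M(z)=M_0+zM_1$, where $M_1(S,R)=\sigma_E(S\cup R,P)\in[0,n]$. By Lemma~\ref{lem:game}, its value is $U(z)=U_E(z,g_{-P})$, a Lipschitz function of $z$. Given $g$, the expected support of $P$ is $f(z)=x^{\top}M_1y$, where $x,y$ are the strategies computed by the algorithm.

A vertex of either linear program is determined by choosing $|\calS|$ of its $2|\calS|$ inequalities to be tight. By Cramer's rule, the computed pair is therefore the value at $z$ of one of at most $16^N$ pairs $(x(\cdot),y(\cdot))$ of vectors of rational functions. Each vector has numerators and a common denominator of degree at most $N$. Whether such a pair is defined at $z$ and is an equilibrium of $M(z)$ depends on the signs of at most $4N+2$ polynomials: two denominators, $2N$ numerators, and $2N$ best-response conditions. Add to these the numerator of the derivative of $x(z)^{\top}M_1y(z)$. All these polynomials have degree at most $4N$. Let $Z$ consist of $0$, $1$, and the roots in $[0,1]$ of those that are not identically zero, over all pairs. Then
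\[
|Z|\le2+16^N(4N+3)\,4N\le2^{10N}.
\]

Let $J$ be a connected component of $[0,1]\setminus Z$. Each pair is an equilibrium either everywhere or nowhere on $J$. In the first case, $U(z)=x(z)^{\top}M(z)y(z)$ on $J$. Moreover, $w\mapsto x(w)^{\top}M(z)y(z)$ has a maximum at $w=z$, and $w\mapsto x(z)^{\top}M(z)y(w)$ has a minimum there. So the product rule gives $U'(z)=x(z)^{\top}M_1y(z)$. Consequently, $U'$ is monotone on $J$ with values in $[0,n]$, and $f(z)=U'(z)$ at every grid point $z\in J$, whichever basic strategies the algorithm picks.

\smallskip\noindent\emph{Leverage.}
For $i\in[H]$, compare $f(i/H)/H$ with the integral of $U'$ over the cell $[(i-1)/H,i/H]$. At most $2|Z|$ cells meet $Z$, and each causes an error of at most $n/H$. By monotonicity, all cells inside one component $J$ together cause an error of at most $n/H$. Therefore,
\[
\Bigl|\frac1H\sum_{i=1}^Hf(i/H)-\bigl(U(1)-U(0)\bigr)\Bigr|\le\frac{3n|Z|}{H}\le1.
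\]
So $s_E(P)$ is within $1$ of the average of $U_E(1,g_{-P})-U_E(0,g_{-P})$ over the grid points $g_{-P}$, and the grid does not depend on $E$.

Now change one vote. By~\eqref{eq:dual}, the inner product in $u(S,R)$ changes by at most $1$, also if $S\cup R=\emptyset$. At most one price rises and at most one falls, each by at most $\beta$, so each of $c_E(S)$ and $c_E(R)$ changes by at most $\beta$. Thus every payoff of the full game, and hence $U_E(g)$, changes by at most $1+2\beta$. The leverage is at most $2(1+2\beta)+2=4\tau/(\tau-\theta)$. This is at most $8\mu$ because $\tau-\theta+1\le2(\tau-\theta)$.
\end{proof}

\section{Campaigns for Coalitions}\label{sec:coalitions}

A campaign may also be run for a coalition of $r$ parties. Adding up the bounds for its members loses a factor of $r$. We do better by applying Theorem~\ref{thm:selection}(ii) to the schedules from Theorem~\ref{thm:cap}, for which $C=3$ if $k=\lceil n/\tau\rceil$, and using the Cauchy--Schwarz inequality.

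\begin{corollary}\label{cor:coalition}
There is an admission rule with cap $\lceil n/\tau\rceil$ under which, for every $r$, changing $K$ votes changes the total expected support of any $r$ parties by at most $6\pi\sqrt r\,K$.
\end{corollary}

Some dependence on $r$ is necessary. With very many parties, protecting each single party forces a jump for some coalition that is of the same order as in Proposition~\ref{prop:det}.

\begin{theorem}\label{thm:coalition}
Let $\tau\le n/4$ and $m>(8k)^n$. For every admission rule with cap $k$ and leverage at most $n/(4\tau)$, there are neighbors $E,E'$ and a set $Q$ of parties with $|s_E(Q)-s_{E'}(Q)|\ge n/(8k)$.
\end{theorem}
\begin{proof}
Let $\Lambda$ be the maximum of $|s_E(Q)-s_{E'}(Q)|$ over all neighbors $E,E'$ and all sets $Q$.

\smallskip\noindent\emph{Construction.}
Put $q=8k$ and $n'=n-\tau$. Identify $q^{n'}$ parties other than $P_1$ with the vectors $x\in[q]^{n'}$, and let $Q_{i,c}=\{x\mid x_i=c\}$. For $y\in[q]^{n'}$, define an election $E_y$ as follows. Voter $i\in[n']$ ranks first the parties in $Q_{i,y_i}$, then $P_1$, and then all others, using a fixed order within the groups. The remaining $\tau$ voters cast a fixed vote with $P_1$ on top. Write $s_y$ for $s_{E_y}$.

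\smallskip\noindent\emph{Correctness.}
Suppose $\tau$ of the first $n'$ voters are bribed to rank party $y$ first. Then $y$ is admitted, and all of the first $n'$ voters prefer it to $P_1$, so $P_1$ has support $\tau$. By the bound on the leverage, $s_y(P_1)\le\tau+n/4\le n/2$.

Let $A$ be the random set admitted in $E_y$, and put $Y=n-\sigma_{E_y}(A,P_1)$, so $\mathbb{E}[Y]\ge n/2$. Since $P_1\in A$, a voter $i$ who does not support $P_1$ supports a party $x$ with $x_i=y_i$. Hence the number $a(x,y)$ of coordinates in which $x$ and $y$ agree is at least $\sigma_{E_y}(A,x)$. By the cap and the Cauchy--Schwarz inequality,
\[
\sum_xa(x,y)\,\sigma_{E_y}(A,x)\ge\sum_x\sigma_{E_y}(A,x)^2\ge\frac{Y^2}{k}.
\]
Taking expectations, we obtain
\begin{equation}\label{eq:agree}
\sum_{i=1}^{n'}s_y(Q_{i,y_i})\ge\frac{n^2}{4k}\qquad\text{for every }y.
\end{equation}
Now fix $i$ and all coordinates of $y$ except the $i$-th, and let $y^c$ be the vector with $y_i=c$. The elections $E_{y^c}$ and $E_{y^1}$ are neighbors, so $s_{y^c}(Q_{i,c})\le s_{y^1}(Q_{i,c})+\Lambda$. The sets $Q_{i,1},\dots,Q_{i,q}$ are disjoint, so the right-hand side averages to at most $n/q+\Lambda$ over $c$. Averaging~\eqref{eq:agree} over all $y$ thus gives $n^2/(4k)\le n\,(n/(8k)+\Lambda)$, i.e., $\Lambda\ge n/(8k)$.
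\end{proof}

For $\tau=k=\sqrt n\ge4$ and sufficiently many parties, every rule with cap $k$ thus lets one vote change the expected support of some set of parties by at least $\sqrt n/8$.

\section{Conclusion and Future Work}

\begin{table}[t]
\caption{Bounds on the optimal leverage, where $\lambda=\max\{1,\tau/((k+1)\tau-n)\}$ and $\mu=\tau/(\tau-\theta+1)$. Each bound holds under the assumptions of the result cited.}
\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
Admission rules & Lower bound & Upper bound & Result\\
\midrule
cap $k$, deterministic & $\lfloor n/(k+1)\rfloor$ & & Prop.~\ref{prop:det}\\
cap $k$, top choices only & $n/(4\tau)$ & & Prop.~\ref{prop:top}\\
cap $k$ & $\lambda$ & $2+4\lambda$ & Thm.~\ref{thm:cap}\\
floor $\theta$ & $\mu$ & $\mu\,(4\log_2(n/\tau)+12)$ & Thm.~\ref{thm:floor}\\
expected floor $\theta<\tau$ & $\mu$ & $8\mu$ & Thms.~\ref{thm:floor}, \ref{thm:alg}\\
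\bottomrule
\end{tabular}
\end{table}

We have asked how much a bribed vote must be worth when a threshold is combined with vote transfers. Table~\ref{tab:results} collects our answers. For the expected support of a single party, the spikes can be removed: A rule can admit all direct winners, admit at most $\lceil n/\tau\rceil$ parties, waste no vote, and have leverage at most $6$. Unlike protection by NP-hardness, this holds in every election and against computationally unbounded campaigns.

Three gaps remain. We do not know whether the logarithm in Theorem~\ref{thm:floor} is necessary; by Theorem~\ref{thm:selection}, cheaper schedules would suffice to remove it. We also do not know whether constant leverage with cap $O(n/\tau)$ can be achieved in polynomial time when the relative threshold is part of the input. For coalitions of $r$ parties, the optimal dependence on $r$ is open.

Beyond this, it would be interesting to see which monotonicity and proportionality axioms are compatible with constant leverage, to treat truncated rankings, and to evaluate Algorithm~\ref{alg} on real ranked ballots.

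\end{document}
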